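# THE EXACT PENALTY THRESHOLD FOR UNIFORM CONSISTENCY OF FREE-KNOT SPLINE REGRESSION

Claude

*Autonomous unpublished manuscript*

A regression curve is fitted by a least squares spline of any fixed order \(p\), with unrestricted knots and a penalty \(\lambda\) per knot. The design has a continuous positive density, and the errors are \(\sigma(X)\varepsilon\), with \(\sigma\) continuous and \(\varepsilon\) independent of \(X\). For every distribution of \(\varepsilon\) with mean zero and variance one, we find the constant \(c_p\in[2,\infty]\) at which penalties \(c\max\sigma^2\log n\) change behavior. For \(c>c_p\) the fit is uniformly consistent for every continuous curve and attains the ideal local bandwidth error, up to a constant, at all points. For self-similar curves its knots then determine a conservative, locally adaptive confidence band. For \(c<c_p\) uniform consistency fails for some curves with any prescribed number of derivatives. For normal errors \(c_p=2\) at every order, and BIC fails for an infinitely differentiable curve.

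*Key words and phrases:* B spline, BIC, confidence band, free knots, large deviations, supremum norm.

## 1 Introduction

Much of the appeal of polynomial splines lies in the freedom to put knots where the curve needs them. Procedures such as those of Friedman (1991) and Stone, Hansen, Kooperberg and Truong (1997) let the responses choose the knots and charge a price for each one. A confidence band around such a fit requires control of its largest error.

That control is well understood when the knots do not depend on the responses; see Zhou, Shen and Wolfe (1998), Huang (2003) and Cattaneo, Farrell and Feng (2020). Kang (2021) allows a search over the number of basis functions. Wang and Yang (2009) gave explicit bands for constant and linear splines with equally spaced knots. They regarded adaptive knots as infeasible, citing the finding of Härdle, Marron and Yang (1997) that knot selection can destroy consistency in the supremum norm. We ask exactly when this happens.

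For free knots, the available theory mostly concerns quadratic risk, as in Stone and Huang (2002) and Shen, Han and Han (2022). Two papers come closer to our question. Boysen, Kempe, Liebscher, Munk and Wittich (2009, Theorem 4) proved uniform consistency of the piecewise constant fit for continuous curves and sub-Gaussian errors, when \(\lambda/\log n\to\infty\) and \(\lambda/n\to0\). Zheng, Eckley and Fearnhead (2022) showed that, with normal errors, the penalty \((2+\eta)\sigma^2\log n\) recovers well separated knots of a curve that is itself a constant or linear spline. Neither locates the boundary of uniform consistency.

We determine this boundary for i.i.d. observations \(\{(X_i,Y_i)\}_{i=1}^n\) from the model
\[
Y=m(X)+\sigma(X)\varepsilon,\qquad X\in[0,1]. \tag{1.1}
\]
The answer differs from what pure noise suggests. With normal errors and constant \(\sigma\), a narrow spike lowers the residual sum of squares by up to about \(2\sigma^2\log n\), and it needs \(p+1\) knots. A penalty above \(2\sigma^2\log n/(p+1)\) therefore looks sufficient, and for polynomial \(m\) it is. A steep rise of the curve, however, can pay for \(p\) of those knots, leaving the noise to pay for only one. Smooth curves can offer enough such rises to lift the threshold to \(2\sigma^2\log n\), and no continuous curve lifts it further.

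Section 2 states the results, and Section 3 describes the decomposition behind them. Section 4 discusses the choice of penalty and the band. Section 5 contains examples and Section 6 concludes. Proofs are in Appendices A and B.

## 2 Main results

Fix \(p\ge1\), and let \(\mathcal P\) be the polynomials of degree less than \(p\). A *spline* is a right-continuous function made of finitely many pieces from \(\mathcal P\). The multiplicity of a knot \(t\) is the least \(\mu\le p\) such that the derivatives of order less than \(p-\mu\) are continuous at \(t\). Knots are always counted with multiplicity. We write \(k(s)\) for the number of knots of \(s\), and \(k(s;I)\) for the number in the interior of an interval \(I\).

For splines with knots in \((0,1)\), and \(\lambda>0\), put
\[
Q_\lambda(s)=\sum_{i=1}^n\{Y_i-s(X_i)\}^2+\lambda k(s).
\]
We make the following assumptions.

(A1) *The density \(f\) of \(X\) is continuous and positive on \([0,1]\).*

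(A2) *The function \(\sigma\) is continuous and positive on \([0,1]\), with maximum \(\sigma_*\).*

(A3) *The error \(\varepsilon\) is independent of \(X\), with \(E\varepsilon=0\) and \(E\varepsilon^2=1\).*

To avoid questions of existence, we call any \(\hat m\) with \(Q_\lambda(\hat m)\le\inf Q_\lambda+\sigma_*^2\) a *fit*. Our results, positive and negative, hold for every fit.

The threshold is defined as follows. For \(\theta>0\) and a nonzero spline \(g\) with compact support in \(\mathbb R\), let
\[
F_\theta(u)=E\exp\{\theta(2\varepsilon u-u^2)\},\qquad \Psi_\theta(g)=\int\{F_\theta(g(x))-1\}\,dx .
\]
Both may be infinite. Such a \(g\) has at least \(p+1\) knots, and we set
\[
c_p=\sup\left\{\frac1{\theta\{k(g)-p\}}:\ \Psi_\theta(g)>0\right\}. \tag{2.1}
\]
Let \(\nu^2=\sup_{t\ne0}2t^{-2}\log Ee^{t\varepsilon}\), which is finite exactly when \(\varepsilon\) is sub-Gaussian.

**Proposition 2.1** *Under (A3), \(\max(2,2\nu^2/p)\le c_p\le2\nu^2\). Moreover \(Ee^{\theta\varepsilon^2}<\infty\) for \(\theta<1/c_p\).*

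Unless stated otherwise, subintervals of \([0,1]\) have the form \([u,v)\), with the point \(1\) added if \(v=1\). Let \(I(x,h)\) be the part of \([x-h,x+h)\) in \([0,1]\). Define
\[
\Delta(I)=\inf_{q\in\mathcal P}\sup_I|m-q|,\qquad R_\lambda(x)=\inf_{0<h\le1}\left\{\Delta(I(x,h))+\Big(\frac{\lambda}{nh}\Big)^{1/2}\right\}.
\]
For \(\lambda\asymp\log n\), this is the familiar bound for a local polynomial estimator whose bandwidth at \(x\) is chosen with knowledge of \(m\); compare Lepski, Mammen and Spokoiny (1997).

**Theorem 1** *Assume (A1)–(A3), and let \(c_p<c<\infty\). There are constants \(C,R_0>0\), and events that do not depend on \(m\) and have probability tending to one, on which the following holds. For every \(m\), every \(\lambda\ge c\sigma_*^2\log n\) and every fit,*
\[
|\hat m(x)-m(x)|\le CR_\lambda(x)\quad\text{at all }x\in[0,1]\text{ with }R_\lambda(x)\le R_0 .
\]

If \(m\) is continuous and \(\lambda/n\to0\), then \(\sup_xR_\lambda(x)\to0\), so the fit is uniformly consistent. If \(m\) is Hölder of order \(\beta\le p\) and \(\lambda=c\sigma_*^2\log n\), then
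\[
\|\hat m-m\|_\infty=O_P\{(\log n/n)^{\beta/(2\beta+1)}\}.
\]
This is the optimal rate of Stone (1982), attained without knowledge of \(\beta\). Just below the threshold, even consistency is lost.

**Theorem 2** *Assume (A1)–(A3). Let \(\lambda_n\) be deterministic, with \(c=\liminf\lambda_n/(\sigma_*^2\log n)<c_p\).*

*(i) For every integer \(r\ge0\) there are \(m\in C^r[0,1]\) and \(a>0\) such that*
\[
\limsup_{n\to\infty}P\{\|\hat m-m\|_\infty>a\}=1. \tag{2.2}
\]

*(ii) If \(c<c_p/(p+1)\), there is \(a>0\) such that (2.2) holds for every \(m\).*

*(iii) If \(\varepsilon\) is normal, there is \(m\in C^\infty[0,1]\) for which (2.2) holds for every \(a\).*

The curves in Theorem 2 do not change with \(n\). For normal errors we also settle the critical case, and show that the constant in (ii) is exact.

**Corollary 1** *Assume (A1)–(A3), with \(\varepsilon\) normal and \(\lambda_n\) deterministic.*

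*(i) One has \(\|\hat m-m\|_\infty\to0\) in probability for every continuous \(m\) if and only if*
\[
\liminf_{n\to\infty}\frac{\lambda_n}{\sigma_*^2\log n}>2\qquad\text{and}\qquad\frac{\lambda_n}{n}\to0 .
\]

*(ii) If \(m\in\mathcal P\) and the lower limit exceeds \(2/(p+1)\), then with probability tending to one the fit has no knots.*

We turn to confidence bands. Let \(\hat h(x)\) be the distance from \(x\) to the \((p+1)\)th nearest knot of \(\hat m\), where \(0\) and \(1\) each count as \(p\) knots. Put
\[
l_n(x)=\{\lambda/(n\hat h(x))\}^{1/2}.
\]
Honest adaptive bands require a restriction on \(m\) (Low 1997). We use a local self-similarity condition, in the spirit of Picard and Tribouley (2000), Giné and Nickl (2010) and Patschkowski and Rohde (2019). For \(\kappa\ge1\), let \(\mathcal M(\kappa)\) consist of all \(m\) with \(\Delta([0,1])\le\kappa\) such that, for all intervals \(J\subset I\subset[0,1]\),
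\[
\kappa^{-1}(|J|/|I|)^{\kappa}\Delta(I)\le\Delta(J)\le\kappa(|J|/|I|)^{1/\kappa}\Delta(I). \tag{2.3}
\]

**Theorem 3** *Assume (A1)–(A3). Let \(c_p<c<\infty\), \(\kappa\ge1\) and \(\bar\lambda_n=o(n)\). There is a constant \(C\) such that, with probability tending to one,*
\[
m(x)\in\hat m(x)\pm Cl_n(x),\qquad C^{-1}R_\lambda(x)\le l_n(x)\le CR_\lambda(x),
\]
*simultaneously for all \(x\in[0,1]\), all \(m\in\mathcal M(\kappa)\), all \(\lambda\in[c\sigma_*^2\log n,\bar\lambda_n]\) and all fits.*

The value \(2\log n\) is familiar from Donoho and Johnstone (1994) and Foster and George (1994), and minimal penalties for quadratic risk were studied by Birgé and Massart (2007). For \(p=1\), the constant \(c_1=2\nu^2\) is the one that governs standardized increments of a random walk; see Shao (1995) and Kabluchko and Wang (2014). The equation \(\Psi_\theta(g)=0\) is an analogue of the root equation for maximal segment scores in Karlin and Dembo (1992). The subtraction of \(p\) in (2.1) accounts for the knots that the curve pays for.

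## 3 Error decomposition

In this section and the appendices we rescale so that \(\sigma_*=1\). Write \(e_i=\sigma(X_i)\varepsilon_i\). Let \(N(I)\) be the number of design points in \(I\), and let
\[
\langle e,g\rangle_I=\sum_{X_i\in I}e_ig(X_i),\qquad\|g\|_I^2=\sum_{X_i\in I}g(X_i)^2,\qquad\Gamma_I(g)=2\langle e,g\rangle_I-\|g\|_I^2 .
\]
Inner products of functions are defined likewise, and the subscript is dropped for \(I=[0,1]\). Thus \(\Gamma(g)\) is the amount by which \(g\) lowers the sum of squares of pure noise. Comparing a fit with any competitor \(s\), and writing \(g=\hat m-s\), gives
\[
\lambda\{k(\hat m)-k(s)\}\le\Gamma(g)+2\langle m-s,g\rangle+1. \tag{3.1}
\]
Surplus knots must therefore be paid for by a noise term or a bias term. Boysen et al. (2009) and Zheng et al. (2022) also argue by local comparisons of this kind.

**Lemma 3.1** *There are constants \(A_0,C\) and design events \(\mathcal D_n\), with \(P(\mathcal D_n)\to1\), on which the \(X_i\) are distinct and the following holds with \(\ell_n=A_0\log n/n\). For all intervals \(I\subset[0,1]\) and all \(q\in\mathcal P\),*
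\[
N(I)\le Cn\max(|I|,\ell_n),\qquad\text{and}\qquad n|I|\sup_Iq^2\le C\|q\|_I^2\ \text{ if }|I|\ge\ell_n/p .
\]

Call \((\theta,a)\) *admissible* if \(F_\theta(u)\le1\) for \(|u|\le a\). Suppose \(\nu<\infty\). Then \((\theta,\infty)\) is admissible for \(\theta\le1/(2\nu^2)\). Also, every \(\theta<1/2\) is admissible with some \(a>0\), because \(\log Ee^{t\varepsilon}\sim t^2/2\) as \(t\to0\).

The next two propositions control the noise term. The first shows that it takes \(p+1\) knots to gain one logarithm. The absence of a full logarithm for at most \(p\) knots was found by Shen, Han and Han (2022).

**Proposition 3.1** *Suppose \(\nu<\infty\). Fix an admissible pair \((\theta,a)\), constants \(K,A\), and \(\eta\in(0,1)\). For large \(n\), any design in \(\mathcal D_n\) and any interval \(U\subset[0,1]\) with \(|U|\ge\ell_n\), the following has conditional probability at least \(1-n^{-\eta/2}\). All splines with \(k(g;U)\le K\), \(\|g\|_U^2\le A\log n\) and \(\sup_U|g|\le a\) satisfy*
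\[
\Gamma_U(g)\le\theta^{-1}\left\{\Big\lfloor\frac{k(g;U)}{p+1}\Big\rfloor\log(n|U|)+2\eta\log n\right\}.
\]
*This does not require \(E\varepsilon^2=1\). It remains true if some errors, selected using the design alone, are replaced by zero.*

**Proposition 3.2** *Fix \(c_p<c'<\infty\) and constants \(K,A\). With probability tending to one,*
\[
\Gamma(g)\le c'\{k(g)-p\}\log n
\]
*for all nonzero splines with \(k(g)\le K\) and \(\|g\|^2\le A\log n\) that vanish outside a subinterval of \([0,1]\) of length \(A\log n/n\).*

Together they show that \(p+1\) knots cannot gather at a scale much finer than the ideal bandwidth.

**Proposition 3.3** *Let \(c_p<c<\infty\). There are constants \(C\), \(\rho\in(0,1)\) and \(C_1\ge1/\rho\), and events that do not depend on \(m\) and have probability tending to one, on which the following holds for every \(m\), every \(\lambda\ge c\log n\) and every fit. If \(x\in[0,1]\), \(C_1\ell_n\le h\le1\), \(q\in\mathcal P\) and \(\sup_{I(x,h)}|m-q|^2\le\lambda/(nh)\), then*
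\[
\|\hat m-q\|^2_{I(x,h)}\le C\lambda,\qquad\hat h(x)\ge\rho h .
\]

We use one result from spline theory; see de Boor (2001), Chapter IX.

**Theorem 3.1** *Let \(t_1\le\dots\le t_{d+p}\), with \(t_j<t_{j+p}\), the first \(p\) points equal to \(u\) and the last \(p\) equal to \(v\). The B splines \(B_1,\dots,B_d\) are a basis of the splines on \([u,v)\) with knots among these points. They are nonnegative and sum to one there, and \(B_j\) vanishes outside \([t_j,t_{j+p}]\). For any \(\xi\in(t_j,t_{j+p})\) that is not a knot, the coefficient of \(B_j\) in \(s\) is*
\[
\sum_{l=0}^{p-1}(-1)^{p-1-l}\omega_j^{(p-1-l)}(\xi)s^{(l)}(\xi),\qquad\omega_j(t)=\frac1{(p-1)!}\prod_{i=1}^{p-1}(t_{j+i}-t).
\]

## 4 Implementation

### 4.1 Choosing the penalty

Theorems 1 and 3 hold simultaneously in \(\lambda\), so the penalty may depend on the data. One can take \(\lambda=c\hat\sigma_*^2\log n\), with \(c>c_p\) and any consistent estimator \(\hat\sigma_*\). By Proposition 2.1, \(c>2\nu^2\) always suffices.

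These two theorems do not require global optimization. Their proofs compare \(\hat m\) only with splines obtained by changing it on one interval, removing a bounded number of knots and inserting at most \(2p\). They apply to any spline that no such change improves by more than \(\sigma_*^2\).

### 4.2 Implementing the conservative band

The function \(l_n\) is computed from \(\lambda\) and the selected knots alone. The constant in Theorem 3 depends on \(\kappa\), \(c\), \(p\) and the model. If it is replaced by a sequence \(L_n\to\infty\), such as \(\log\log n\), then \(\hat m\pm L_nl_n\) has coverage tending to one uniformly over each \(\mathcal M(\kappa)\). Its width at every \(x\) is of order \(L_nR_\lambda(x)\).

## 5 Examples

### 5.1 Error distributions

Normal, uniform and symmetric two-point errors have \(\nu=1\), so \(c_p=2\) for all \(p\). For a finite mixture of centered normal laws with largest component variance \(v\), one has \(\nu^2\le v\) and \(Ee^{\varepsilon^2/(2v)}=\infty\). Hence \(c_p=2v\), however small the weight of that component. For Laplace or Student errors \(c_p=\infty\). By Theorem 2(ii), penalties of order \(\log n\) then fail for every curve.

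The threshold can depend on the order. Let \(\varepsilon\) be bounded with \(E\varepsilon^3\ne0\), so that \(\nu>1\). We claim that \(c_p<c_1=2\nu^2\) for \(p\ge2\).

Otherwise there are \(\theta_j\to\theta_*=1/(2\nu^2)\), numbers \(u_j\), and B splines \(B_j\) with support \([0,1]\), such that \(\Psi_{\theta_j}(u_jB_j)>0\). Along a subsequence the knots converge, so \(B_j\) tends almost everywhere to a B spline \(B\). Since \(\theta_*<1/2\), the \(u_j\) stay away from zero. They also stay bounded, since \(|u_j|\to\infty\) would give \(\Psi_{\theta_j}(u_jB_j)\to-1\). A limit point \(u\ne0\) satisfies \(\Psi_{\theta_*}(uB)\ge0\). As \(F_{\theta_*}\le1\), the analytic function \(F_{\theta_*}\) equals one on an interval of values of \(uB\). This is impossible, because it vanishes at infinity.

### 5.2 Information criteria and curves

Take normal errors with constant variance. The AIC penalty \(2\sigma^2\) fails for every curve. The BIC penalty \(\sigma^2\log n\) selects no knots asymptotically when \(m\in\mathcal P\) and \(p\ge2\), yet for some \(C^\infty\) curve its error diverges along a subsequence. Counting the position of each knot as a second parameter gives \(2\sigma^2\log n\), which still fails for some continuous curve.

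Theorem 3 covers every \(m\in C^p[0,1]\) whose \(p\)th derivative has no zero, since then \(\Delta(I)\asymp|I|^p\). It also covers \(|x-x_0|^\beta\) for noninteger \(\beta\in(0,p)\), where \(\Delta(I)\asymp|I|^p\{|I|+\operatorname{dist}(x_0,I)\}^{\beta-p}\). With \(\lambda\asymp\log n\), the function \(l_n\) then has order \((\log n/n)^{\beta/(2\beta+1)}\) at \(x_0\), and \((\log n/n)^{p/(2p+1)}\) at any other fixed point.

## 6 Conclusions

Under (A1)–(A3), the constant (2.1) separates the logarithmic penalties that give uniform consistency for all continuous curves from those that do not. Above it, the free-knot spline also attains the optimal Hölder rates, and it carries an adaptive band for self-similar curves.

Several questions remain. The critical case is settled here only for normal errors. The band is conservative, and we have not calibrated it to an exact level. The negative results concern unrestricted knots, so they do not cover algorithms that impose a minimum spacing. The proofs are univariate.

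## APPENDIX A: PROOFS OF THEOREMS 1 AND 3

### A.1 Preliminaries

The letter \(C\) denotes constants that may change from line to line, and \(n\) is always large. We use Markov's inequality for polynomials. We also use the fact that enlarging an interval by a bounded factor enlarges the supremum of a polynomial in \(\mathcal P\) by a bounded factor.

**Lemma A.1** *The following hold with \(C\) depending only on \(p\).*

*(a) If \(s\) has at most \(p\) knots in \((x-r,x+r)\), then \(|s(x)|\le C\sup_J|s|\) for some knot-free open subinterval \(J\) with \(|J|\ge r/p\).*

*(b) Given \(P_-,P_+\in\mathcal P\) and \(p\) points, possibly repeated, in a closed interval \(I\), exactly one spline \(\tau\) with knots among these points equals \(P_-\) to their left and \(P_+\) to their right. It satisfies \(\sup_I|\tau|\le C\max_\pm\sup_I|P_\pm|\).*

PROOF. (a) Apply Theorem 3.1 on \([x-r,x+r)\). Each B spline involves \(p+1\) knots, so its support reaches an endpoint. If it does not vanish at \(x\), its support has length at least \(r\), and contains a knot-free interval \(J\) of length at least \(r/p\). Take \(\xi\in J\). Markov's inequality bounds the coefficient by \(C\sup_J|s|\), and \(s(x)\) is a convex combination of these coefficients.

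(b) Consider the \(p\) polynomials \((\cdot-t)^{p-j}\), where \(t\) is a given point and \(j\) runs from one to its multiplicity. If a linear functional \(\Lambda\) annihilates them, then \(t\mapsto\Lambda\{(\cdot-t)^{p-1}\}\) has \(p\) zeros, so \(\Lambda=0\). They are therefore a basis of \(\mathcal P\). Expanding \(P_+-P_-\) in this basis and truncating the powers gives existence and uniqueness. For the bound, use (a) with \(r=2p|I|\). The interval \(J\) extends beyond \(I\), so \(\tau\) equals \(P_-\) or \(P_+\) on it. □

In particular, a nonzero spline with compact support has at least \(p+1\) knots.

**Proof of Lemma 3.1.** Divide \([0,1]\) into equal cells of length between \(\ell_n/(32p^3)\) and \(\ell_n/(16p^3)\). For large \(A_0\), Bernstein's inequality shows that, with probability tending to one, all cell counts are within a factor two of their means. This gives the first bound. By Markov's inequality, \(|q|\ge\sup_I|q|/2\) on a subinterval of length \(|I|/(4p^2)\). Whole cells cover at least half of it, which gives the second bound. □

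On \(\mathcal D_n\) it follows that, for \(q\in\mathcal P\),
\[
|\hat m(y)-q(y)|^2\le\frac{C}{nr}\|\hat m-q\|^2_{I(y,r)}\qquad\text{if }\ell_n\le r\le\hat h(y). \tag{A.1}
\]
Indeed, if \((y-r,y+r)\subset(0,1)\), use Lemma A.1(a) and Lemma 3.1. Otherwise this interval contains one of \(0,1\) and no other knot. Then \(\hat m\) is a polynomial on \(I(y,r)\), which has length at least \(r\).

**Proof of Proposition 2.1.** If \(\theta\le1/(2\nu^2)\), then \(F_\theta\le1\). Hence \(c_p\le2\nu^2\). If \(\theta>1/(2\nu^2)\), then \(F_\theta(u)>1\) for some \(u\). The spline \(u1_{[0,1)}\) has \(2p\) knots, so \(c_p\ge2\nu^2/p\).

Let \(B\) be the B spline with \(p+1\) equally spaced knots and support \([0,1]\), scaled to have maximum one. Fatou's lemma, applied to \(e^z-1-z\ge0\), gives
\[
\liminf_{t\to0}t^{-2}\Psi_\theta(tB)\ge(2\theta^2-\theta)\int B^2 .
\]
Thus \(c_p\ge2\).

Finally, let \(0<\theta<\theta'<1/c_p\). Then \(\int_0^1F_{\theta'}(tB)\le1\) for all real \(t\). This implies \(\int_{-t}^tF_{\theta'}(u)\,du\le Ct\) for \(t>0\). The implication is immediate if \(p=1\), and follows from the substitution \(u=\pm tB(x)\) if \(p\ge2\), since \(B\) is then Lipschitz. Now \(F_{\theta'}(u)=E\{e^{\theta'\varepsilon^2}e^{-\theta'(u-\varepsilon)^2}\}\). Hence \(E\{e^{\theta'\varepsilon^2}1(|\varepsilon|\le t)\}\le Ct\) for \(t\ge1\). Summing over \(t-1<|\varepsilon|\le t\) shows that \(Ee^{\theta\varepsilon^2}<\infty\). □

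By convexity and \(E\varepsilon=0\),
\[
Ee^{ts\varepsilon}\le Ee^{t\varepsilon}\qquad(0\le s\le1). \tag{A.2}
\]

**Lemma A.2** *If \(\nu<\infty\), then, given the design, with probability at least \(1-1/n\) all splines \(g\) and intervals \(I\) satisfy*
\[
|\langle e,g\rangle_I|\le C\{(k(g;I)+1)\log n\}^{1/2}\|g\|_I . \tag{A.3}
\]
*The same is true if errors selected using the design are replaced by zero.*

PROOF. Since \(g1_I\) is a spline with at most \(k(g;I)+2p\) knots, it suffices to treat \(I=[0,1]\). For \(k\) knots, the vectors \((g(X_i))\) lie in at most \((n+1)^k\) subspaces of dimension at most \(p(k+1)\). Each unit sphere has a \(1/2\)-net of size at most \(5^{p(k+1)}\). By (A.2), a unit vector \(v\) satisfies \(P(|\langle e,v\rangle|>t)\le2e^{-t^2/(2\nu^2)}\). Take a union bound over the nets and over \(k\). □

### A.2 The noise term

**Lemma A.3** *Fix \(k\) and \(A\). On \(\mathcal D_n\), if \(|U|\ge\ell_n\), the splines with \(k(g;U)=k\) and \(\|g\|_U^2\le A\log n\) can be covered by*
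\[
(n|U|)^{\lfloor k/(p+1)\rfloor}(\log n)^C
\]
*sets of \(\|\cdot\|_U\)-diameter at most one.*

PROOF. Among the knots in the interior of \(U\), choose \(p+1\) with the smallest diameter, mark one of them, and remove all \(p+1\). Do this \(\lfloor k/(p+1)\rfloor\) times.

Any group of \(p+1\) original knots, of diameter \(D\), has a member within \(D\) of a mark. To see this, consider the first round that removes a member of the group. The whole group was available in that round, so the knots removed have diameter at most \(D\).

Round the marks to a grid in \(U\) of mesh \(\ell_n\). There are at most \((n|U|)^{\lfloor k/(p+1)\rfloor}\) outcomes. Fix one, and let \(d(x)\) be the distance from \(x\in U\) to the set consisting of the rounded marks and the endpoints of \(U\).

If \(d=d(x)\ge4\ell_n\), then \((x-d/4,x+d/4)\) contains at most \(p\) knots. Otherwise a rounded mark would lie at distance less than \(3d/4+\ell_n\le d\) from \(x\). Lemmas A.1(a) and 3.1 then give
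\[
g(x)^2\le C\log n/\{nd(x)\}.
\]

The set where \(d<\ell_n\log^2n\) contains at most \(C\log^3n\) design points. Make each of them a separate cell. Cut the rest of \(U\) into at most \(C\log^3n\) intervals \(J\) with \(|J|\le\inf_Jd/\log^2n\). For these, \(N(J)\le Cn\inf_Jd/\log^2n\), and so \(\|g\|_J^2\le C/\log n\).

Set \(g\) to zero on each such \(J\) that contains a knot. This changes \(g\) by \(o(1)\) in norm. The resulting vector is piecewise polynomial with at most \(2k\) breaks, all between cells. It therefore lies in one of \((\log n)^C\) subspaces of bounded dimension. In each, the ball of radius \((A\log n)^{1/2}\) is covered by \((\log n)^C\) balls of radius \(1/4\). □

**Proof of Proposition 3.1.** For each \(k\le K\), choose a representative \(g_0\) satisfying the hypotheses from each set in Lemma A.3 that contains one. Admissibility and (A.2) give \(Ee^{\theta\Gamma_U(g_0)}\le1\), given the design. Outside probability \((\log n)^Cn^{-\eta}\), all representatives therefore obey the stated bound with \(\eta\) in place of \(2\eta\). If \(g\) lies in the same set as \(g_0\), then (A.3) gives \(|\Gamma_U(g)-\Gamma_U(g_0)|\le C(\log n)^{1/2}\). □

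**Proof of Proposition 3.2.** Fix \(k\in\{p+1,\dots,K\}\) and \(c''\in(c_p,c')\), and put \(\theta=1/\{c''(k-p)\}\). By (2.1), \(\Psi_\theta(g)\le0\) for all compactly supported \(g\) with \(k\) knots. By Proposition 2.1, \(Ee^{\theta\varepsilon^2}<\infty\). Every support in question lies in one of at most \(n\) fixed intervals \(I\subset[0,1]\) of length \(2A\log n/n\). Fix \(I\), and divide it into \(\lceil\log^2n\rceil\) equal cells.

Consider the splines \(g\) with \(k\) knots that vanish outside \(I\). Call a cell exceptional if its closure contains a knot or a boundary point of \(\{|g|\le\log n\}\). There are at most \(C\) exceptional cells. On each run of cells between them, \(g\) is one polynomial, and either \(|g|\le\log n\) throughout or \(|g|>\log n\) throughout.

These splines can therefore be sorted into \((\log n)^C\) deterministic classes, whose members share their exceptional cells and their runs of each kind, and differ by at most \(\log^{-3}n\) on runs of the first kind. Choose \(g_0\) in a class. Define \(Z_i=\varepsilon_i^2\) if \(X_i\) is in an exceptional cell, and \(Z_i=2e_ig_0(X_i)-g_0(X_i)^2\) otherwise.

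Suppose that \(\mathcal D_n\) holds and \(\max|e_i|\le\log n\), which has probability tending to one. If \(g\) is in the class and \(\|g\|^2\le A\log n\), then the runs of the second kind contain no design point. Since \(2e_iu-u^2\le\varepsilon_i^2\) for all \(u\), and \(N(I)\le C\log n\), we obtain
\[
\Gamma(g)\le\sum_iZ_i+1 .
\]

By (A.2), \(E(e^{\theta Z_i}\mid X_i=x)\le F_\theta(g_0(x))\) off the exceptional cells. On them this conditional expectation is bounded. As \(\Psi_\theta(g_0)\le0\), its integral over \(I\) is at most \(|I|(1+C\log^{-2}n)\). Hence, uniformly in \(I\) and the class,
\[
Ee^{\theta Z_i}-1\le|I|\{(1+C\log^{-2}n)\sup_If-\inf_If\}=o(\log n/n).
\]
It follows that \(P\{\sum Z_i+1>c'(k-p)\log n\}\le n^{-c'/c''+o(1)}\). Sum over the \(n(\log n)^C\) choices of \(k\), interval and class. □

### A.3 Proofs of Theorems 1 and 3

Work on \(\mathcal D_n\) and the event (A.3), with \(\lambda\ge c\log n\). Take any interval \(I\) and any \(q\in\mathcal P\). Put \(u=m-q\), \(g=(\hat m-q)1_I\) and \(k=k(\hat m;I)\). Replacing \(\hat m\) by \(q\) on \(I\) removes \(k\) knots and adds at most \(2p\). By (3.1),
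\[
\lambda(k-2p)\le\Gamma(g)+2\langle u,g\rangle+1. \tag{A.4}
\]
Bounding the inner products by (A.3) and the Cauchy–Schwarz inequality gives
\[
\tfrac12\|g\|^2+\lambda k\le C_2(\lambda+k\log n)+4\|u\|_I^2. \tag{A.5}
\]

**Proof of Proposition 3.3.** Fix \(c'\in(c_p,c)\). We choose constants \(K,M,A_1\) in that order, and then set \(\rho=M^{-K-2}/4\) and \(C_1=A_1/\rho\). Propositions 3.1 and 3.2 are used finitely often, the former always with \(U=[0,1]\). Their events do not depend on \(m,\lambda,x\) or \(h\).

*Step 1: the number of knots is bounded.* For \(I\subset I(x,h)\), Lemma 3.1 gives \(\|u\|_I^2\le C\lambda\). If \(I(x,h)\) has more than \(K\) knots, choose a subinterval \(I\) with \(K<k\le K+p\).

When \(\lambda\ge2C_2\log n\), this contradicts (A.5) for large \(K\). Otherwise (A.5) gives \(\|g\|^2\le CK\log n\). Insert Proposition 3.1, with the pair \((1/(2\nu^2),\infty)\) and \(\eta=1/2\), into (A.4). This yields
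\[
c(k-2p)\le2\nu^2\Big(\frac{k+2p}{p+1}+1\Big)+C\sqrt K ,
\]
with \(C\) independent of \(K\). Proposition 2.1 gives \(c>2\nu^2/(p+1)\), so this also fails for large \(K\). With (A.5), we conclude that
\[
k(\hat m;I(x,h))\le K,\qquad\|\hat m-q\|^2_{I(x,h)}\le C\lambda. \tag{A.6}
\]

*Step 2: a cluster of knots must be paid for by noise.* Suppose that \(y\in I(x,h/2)\) and \(\hat h(y)<r_0\), where \(\ell_n\le r_0\le\rho h\). Consider the \(K+2\) sets
\[
\{t:M^ir_0\le|t-y|<M^{i+1}r_0\},\qquad0\le i\le K+1.
\]
They lie within \(h/4\) of \(y\), so together they contain at most \(K\) knots and at most one of \(0,1\). One of them, say \(\{r\le|t-y|<Mr\}\), contains none of these points. Put \(I=I(y,r)\).

On each side of this set that lies in \([0,1]\), the function \(\hat m-q\) is a polynomial. By (A.6) and Lemma 3.1, that polynomial is bounded by \(C\{\lambda/(nMr)\}^{1/2}\) on all of \([y-Mr,y+Mr]\). There are two cases.

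- If \((y-r,y+r)\) contains neither \(0\) nor \(1\), then \(k(\hat m;I)\ge p+1\). Let \(\tau\) join the two polynomials as in Lemma A.1(b), using \(p\) of these knots. Put \(j=k(\hat m;I)-p\).
- If it contains \(0\) or \(1\), then \(k(\hat m;I)\ge1\). Let \(\tau\) be the polynomial from the side inside \([0,1]\). Put \(j=k(\hat m;I)\).

In both cases \(j\ge1\). The spline \(g=(\hat m-q-\tau)1_I\) has \(k(g)\le p+j\), and replacing \(\hat m\) by \(q+\tau\) on \(I\) saves at least \(j\) knots. Furthermore,
\[
\sup_I\tau^2\le\frac{C\lambda}{nMr},\qquad\|\tau\|_I^2+\|u\|_I^2\le\frac{C\lambda}M,\qquad\|g\|^2\le C\lambda,
\]
with \(C\) independent of \(M\). By (3.1), \(j\lambda\le\Gamma(g)+C\lambda M^{-1/2}+1\). Fix \(M\) so large that this implies
\[
\Gamma(g)>(c'/c)j\lambda\ge c'j\log n. \tag{A.7}
\]

By (A.3), \(\Gamma(g)\le Cj\log n\). So (A.7) is impossible if \(\lambda\) exceeds a certain constant multiple of \(\log n\). In that case, taking \(y=x\) and \(r_0=\rho h\) finishes the proof. From now on \(\lambda\le C\log n\).

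*Step 3: there are no very narrow clusters.* Take \(r_0=A_1\ell_n\), with \(A_1\ge1\). Then \(|I|=O(\log n/n)\), so (A.7) contradicts Proposition 3.2. Hence \(\hat h(y)\ge A_1\ell_n\) throughout \(I(x,h/2)\). By (A.1) and (A.6),
\[
\sup_{I(x,h/2)}|\hat m-q|\le CA_1^{-1/2},
\]
with \(C\) independent of \(A_1\).

*Step 4: there are no wider clusters.* Suppose \(\hat h(x)<\rho h\), and apply Step 2 with \(y=x\) and \(r_0=\rho h\ge A_1\ell_n\). Step 3 and the bound on \(\tau\) give \(\sup|g|\le CA_1^{-1/2}\).

Since \(c'>2\), there are \(\theta<1/2\) and \(\eta\in(0,1)\) with \((1+2\eta)/\theta\le c'\). Choose \(a\) so that \((\theta,a)\) is admissible, and then \(A_1\) so that \(\sup|g|\le a\). As \(\lfloor(p+j)/(p+1)\rfloor\le j\), Proposition 3.1 gives \(\Gamma(g)\le c'j\log n\). This contradicts (A.7). □

**Proof of Theorem 1.** Write \(R=R_\lambda(x)\). Choose \(h'\le1\) and \(q\in\mathcal P\) with
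\[
\sup_{I(x,h')}|m-q|+\{\lambda/(nh')\}^{1/2}\le2R.
\]
Put \(h=\lambda/(4nR^2)\le h'\). If \(R\le R_0\) and \(R_0\) is small, then \(h\ge C_1\ell_n\). Proposition 3.3 applies and gives
\[
\hat h(x)\ge\rho\lambda/(4nR^2). \tag{A.8}
\]
By (A.1) with \(r=\rho h\), we have \(|\hat m(x)-q(x)|\le CR\). Also \(|q(x)-m(x)|\le2R\). □

**Proof of Theorem 3.** By (2.3), \(R_\lambda(x)\to0\) uniformly in \(x\), \(m\) and \(\lambda\le\bar\lambda_n\). So Theorem 1 and (A.8) hold at all points. In particular \(l_n\le CR_\lambda\), and \(\hat h/\ell_n\to\infty\) uniformly. It remains to prove \(R_\lambda\le Cl_n\).

Let \(r=\hat h(x)\), so that \(r\le\max(x,1-x)\). The interval \(I=I(x,r)\) has length at least \(r\) and at most \(p\) knots. Hence \(\hat m\) is a polynomial on some \(J\subset I\) with \(|J|\ge|I|/(p+1)\).

Divide \(J\) into \(D\) equal parts \(J_i\). On each, apply (A.5) with \(k=0\) and the best approximating polynomial, and then Lemma 3.1. This gives
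\[
\Delta(J)\le\sup_J|\hat m-m|\le C\max_i\Delta(J_i)+C\Big(\frac{D\lambda}{nr}\Big)^{1/2}\le C\kappa D^{-1/\kappa}\Delta(J)+C\sqrt D\,l_n(x),
\]
with \(C\) independent of \(D\). Fixing \(D\) large yields \(\Delta(J)\le Cl_n(x)\). The lower bound in (2.3) then gives \(\Delta(I)\le Cl_n(x)\). Thus \(R_\lambda(x)\le\Delta(I)+l_n(x)\le Cl_n(x)\). □

## APPENDIX B: PROOFS OF THEOREM 2 AND COROLLARY 1

### B.1 Preliminaries

Let \(V\subset(0,1)\) be an interval. Consider deterministic sets \(S_n\subset V\) that are unions of disjoint open intervals of length at least \(\log^2n/n\), with total length bounded away from zero. We say that \(V\) *has \((k_0,\beta,L)\)-spikes* if, for every such sequence, there are disjoint intervals \(W_l\) and events \(\mathcal E_l\) with the following properties.

1. The \(W_l\) are determined by the design, and their closures lie in \(S_n\).
2. Each \(\mathcal E_l\) is determined by the design and the errors in \(W_l\), and \(P(\bigcup_l\mathcal E_l)\to1\).
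3. On \(\mathcal E_l\) one has \(\sum_{X_i\in W_l}|e_i|\le L\log n\), and some spline \(g\) that vanishes outside \(W_l\) has \(k(g)=k_0\) and \(\Gamma(g)\ge\beta\log n\).

**Lemma B.1** *(a) Let \(\Psi_\theta(g)>0\) and \(0<\beta<1/\theta\); the variance of \(\varepsilon\) need not be one. There are \(L\) and \(\sigma_0<1\) such that every \(V\) on which \(\sigma\ge\sigma_0\) has \((k(g),\beta,L)\)-spikes. They are translated dilates of \(g\) on intervals of length \(O(\log n/n)\).*

*(b) Let \(\varepsilon\) be standard normal, \(L>0\), and \(0<\beta<2\inf_V\sigma^2\). Then \(V\) has \((p+1,\beta,L)\)-spikes. Each covers one design point and equals the error there.*

PROOF. (a) We may assume that \(g\) vanishes outside \([0,1)\). Put \(Z(x,\varepsilon)=2\varepsilon g(x)-g(x)^2\) and
\[
\psi(t)=\int_0^1E\{e^{tZ}1(|\varepsilon|\le R)\}\,dx-1 .
\]
Fix \(R\) so large that \(\psi(\theta)>0\). The function \(\psi\) is smooth and convex, with \(\psi(0)\le0\), so \(z=\psi'(\theta)>0\). Choose \(T,\beta_1,\beta_2\) with \(\beta<\beta_1<Tz<\beta_2<1/\theta\), and let
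\[
L=\frac1{\theta z}\int_0^1E\{|\varepsilon|e^{\theta Z}1(|\varepsilon|\le R)\}\,dx. \tag{B.1}
\]

The set \(S_n\) contains the closures of at least a constant multiple of \(n/\log n\) disjoint intervals of the form \(W=[y,y+T\log n/\{nf(y)\})\). For each, put
\[
S=\sum_{X_i\in W}Z\big((X_i-y)/|W|,\varepsilon_i\big).
\]
Let \(\mathcal E\) be the event that \(\beta_1\log n\le S\le\beta_2\log n\) and \(\sum_{X_i\in W}|\varepsilon_i|\le L\log n\). On \(\mathcal E\), the value of \(\Gamma\) at the dilate of \(g\) differs from \(S\) by at most \(2(1-\sigma_0)L\sup|g|\log n\). So property 3 holds if \(\sigma_0\) is close to one.

Suppose for the moment that the sample size is Poisson with mean \(n\). Define a law \(\tilde P\) by multiplying the intensity of the points \((X_i,\varepsilon_i)\) in \(W\) by \(e^{\theta Z}1(|\varepsilon|\le R)\). By uniform continuity of \(f\),
\[
d\tilde P/dP\le\exp[\theta S-T\log n\{\psi(\theta)+o(1)\}]\le e^{\theta S}.
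\]
Under \(\tilde P\), Chebyshev's inequality gives \(S/\log n\to Tz\) and \(\sum_{X_i\in W}|\varepsilon_i|/\log n\to T\theta zL<L\) in probability, uniformly in \(y\). Hence \(P(\mathcal E)\ge n^{-\theta\beta_2}/2\).

The intervals carry independent data, and \(\theta\beta_2<1\). The probability that none of the events occurs is therefore smaller than any power of \(1/n\). Conditioning on the sample size being \(n\) multiplies it by at most \(C\sqrt n\).

(b) Surround each \(X_l\in S_n\) by a small interval containing no other design point, and let \(\mathcal E_l=\{\beta\log n\le e_l^2\le3\log n\}\). The conditional probability of this event is at least \(n^{-1+\eta}\) for some \(\eta>0\). With probability tending to one, the number of such points is of order \(n\). A multiple of a B spline with \(g(X_l)=e_l\) has \(\Gamma(g)=e_l^2\). □

### B.2 Curves that pay for \(p\) knots

**Lemma B.2** *Let \(\varepsilon\) be centered and sub-Gaussian, with any variance, and let \(\lambda/\log n\to c\in(0,\infty)\). Let \(0<\gamma<1\) and \(0<a<\infty\). Suppose that \((\theta_0,2a)\) is admissible, and put \(G=(1-\gamma)/\theta_0\). Suppose that \(V\) has \((k_0,c'(k_0-p),L)\)-spikes, where*
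\[
G<(p+1)c,\qquad c<c',\qquad G+4aL<c'. \tag{B.2}
\]
*Then there are \(C^\infty\) functions \(\varphi_n\), supported in \(V\), with*
\[
\|\varphi_n^{(j)}\|_\infty\le C_jn^{j\gamma-(1-\gamma)/2}(\log n)^{1/2}\qquad(j\ge0) \tag{B.3}
\]
*and with the following property. If \(m=\varphi_n\) on \(V\), then with probability tending to one every fit satisfies \(\sup_V|\hat m-\varphi_n|>a\), whatever the responses outside \(V\).*

PROOF. Fix a small \(\eta>0\) with \(4\eta<\min(c'-c,\,c'-G-4aL)\). We choose large constants \(K,M,D\) and a small constant \(w\), in that order, with \(Dw\le1\) and \(w<M^{-K-1}/2\).

Put \(H=n^{-\gamma}\) and \(\delta=\{D\log n/(nH)\}^{1/2}\). Take a \(C^\infty\) function \(\chi\) with values in \([0,1]\) and support in \((-1,1)\), equal to \(0\) on \([-1/2,-w]\) and to \(1\) on \([w,1/2]\). Place at least \(|V|/(3H)\) disjoint intervals \([y-H,y+H)\) in \(V\). Define \(\varphi_n(x)=\delta\chi((x-y)/H)\) on each of them, and \(\varphi_n=0\) elsewhere. Then (B.3) holds. Let \(S_n\) be the union of the zones \((y-wH,y+wH)\). We work on \(\mathcal D_n\) and the event (A.3).

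*Step 1: a spike surrounded by ordinary noise.* Given the design, the events \(\mathcal E_l\) are independent, with probabilities \(\pi_l\). Keep the shortest initial list with \(\sum\pi_l\ge\log n\), or keep all of them if there is no such list. With probability tending to one a kept event occurs. For the kept events, \(\sum\pi_l\le\log n+1\).

Let \(W_l\) lie in the zone centered at \(y\). Put \(r_i=HM^{-i}/2\) and \(I_i=I(y,r_i)\), for \(0\le i\le K+1\). Apply Proposition 3.1 to both halves of each \(I_i\), with the errors in \(W_l\) replaced by zero and with \(\theta_0\eta/4\) in place of \(\eta\). The failure probability is at most a negative power of \(n\), and failure is conditionally independent of \(\mathcal E_l\). So the probability that some kept \(\mathcal E_l\) occurs together with its failure event tends to zero.

We may thus fix \(W=W_l\) such that \(\mathcal E_l\) occurs and, for every \(i\),
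\[
\Gamma_{I_i}(v)\le\Big\{G\Big\lfloor\frac k{p+1}\Big\rfloor+\eta+2L\sup_W|v|\Big\}\log n. \tag{B.4}
\]
This holds for all splines \(v\) that have at most \(k\le K+3p\) knots in the interior of \(I_i\) apart from \(y\), and satisfy \(\sup_{I_i}|v|\le2a\) and \(\|v\|_{I_i}^2\le A\log n\). Here \(A\) is a constant that may depend on \(K\). The last term in (B.4) restores the errors in \(W\).

Suppose now that a fit has \(\sup_V|\hat m-\varphi_n|\le a\). Put \(s_0=\delta1_{[y,\infty)}\), \(u=\varphi_n-s_0\) and \(v=\hat m-s_0\). Then \(|v|\le2a\) on \(I_0\), and \(\|u\|_{I_0}^2\le CDw\log n\).

*Step 2: the number of knots is bounded.* For \(I\subset I_0\) and \(k=k(\hat m;I)\), replacing \(\hat m\) by \(s_0\) on \(I\) gives
\[
\lambda(k-3p)\le\Gamma_I(v)+2\langle u,v\rangle_I+1 .
\]
By (A.3), \(\|v\|_I^2\le C(k+1)\log n\). If \(I_0\) has more than \(K\) knots, choose \(I\) with \(K<k\le K+p\), and apply (B.4) to \(v1_I\). We obtain
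\[
\{c+o(1)\}(k-3p)\le G(k+2p)/(p+1)+\eta+4aL+C\sqrt K .
\]
By (B.2), this fails for large \(K\). Hence \(k(\hat m;I_0)\le K\) and \(\|v\|_{I_0}^2\le C\log n\), where \(K\) and \(C\) do not depend on \(M,D,w\).

*Step 3: the rise uses at least \(p\) knots.* For some \(1\le i\le K+1\), with \(r=r_i\), the set \(\{r\le|t-y|<Mr\}\) contains no knot. Put \(I=I_i\) and \(k=k(\hat m;I)\). Let \(P_-\) and \(P_+\) be the pieces of \(\hat m\) on the left and right of \(I\). By Lemma 3.1,
\[
|P_-|+|P_+-\delta|\le C\omega\ \text{ on }[y-r,y+r],\qquad\omega^2=\frac{\log n}{nMr}.
\]
Note that \(\delta^2/\omega^2\ge DM^{-K}/2\).

Suppose \(k\le p-1\). If \(p=1\), then \(P_-=P_+\). If \(p\ge2\), then \(\hat m\) is continuous across \(I\), and its derivative is a spline of order \(p-1\) with at most \(p-1\) knots there. Lemma A.1(b) at that order and Markov's inequality give \(|\hat m'|\le C\omega/r\) on \(I\). In either case \(\delta\le C\omega\). Choose \(D\) so large that this is false and \(\omega\le\delta\). Then \(k\ge p\).

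*Step 4: moving these knots to the spike improves the fit.* Let \(g\) be the spike in \(W\). Since \(\Gamma(g)\ge0\), (A.3) gives \(\|g\|^2\le C\log n\). Let \(\tau\) join \(P_-\) to \(P_+\) using \(p\) of the knots of \(g\). Replace \(\hat m\) on \(I\) by \(\tau+g\), which has at most \(k_0\) knots.

On \(I\), the function \(\tau-s_0\) is bounded by \(C\omega\) outside the zone. By Lemma A.1(b), it is bounded by \(C\delta\) inside the zone. Therefore
\[
\|\tau-s_0\|_I^2\le C(M^{-1}+Dw)\log n .
\]
With \(v'=\tau-s_0+g\), the definition of a fit gives
\[
\lambda(k-k_0)\le\Gamma_I(v)-\Gamma_I(v')+2\langle u,v-v'\rangle_I+1 .
\]
By (A.3), both \(|\Gamma_I(v')-\Gamma(g)|\) and the inner product are at most \(C(M^{-1}+Dw)^{1/2}\log n\). This \(C\) does not depend on \(M,D,w\). Thus \(M\) can be chosen before \(D\), and \(w\) after it, so that these terms and the constant \(1\) total at most \(2\eta\log n\).

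Since \(\Gamma(g)\ge c'(k_0-p)\log n\), \(k_0-p\ge1\) and \(c'\log n>\lambda\), it follows that
\[
\Gamma_I(v)\ge\lambda(k-p-1)+(c'-2\eta)\log n. \tag{B.5}
\]

If \(k=p\), Lemma A.1(b) gives \(\sup_I|v|\le C\delta\to0\). Then (B.4) and (B.5) imply \(c'-c\le3\eta+o(1)\), a contradiction.

If \(k\ge p+1\), put \(j=\lfloor k/(p+1)\rfloor\). By (B.2),
\[
\lambda(k-p-1)\ge\lambda(p+1)(j-1)\ge G(j-1)\log n.
\]
Now (B.4) and (B.5) imply \(c'\le G+4aL+3\eta\), again a contradiction. All comparisons were made inside \(V\), so the responses outside \(V\) play no part. □

### B.3 Proof of Theorem 2

Pass to a subsequence along which \(\lambda_n/\log n\to c\).

*Part (ii).* For \(k\ge p+1\) one has \(k\le(p+1)(k-p)\). So (2.1) provides \(\theta,g,\beta\) with \(\Psi_\theta(g)>0\) and \(ck(g)<\beta<1/\theta\). By Lemmas B.1(a) and 3.1, with probability tending to one some dilate \(g_n\) of \(g\) has \(\Gamma(g_n)\ge\beta\log n\) and \(\sum|g_n(X_i)|\le C\log n\). If \(\|\hat m-m\|_\infty\le a\), then
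\[
Q_\lambda(\hat m+g_n)-Q_\lambda(\hat m)\le\lambda k(g_n)-\beta\log n+2a\sum_i|g_n(X_i)|. \tag{B.6}
\]
For small \(a\) the right side tends to \(-\infty\), which is impossible for a fit.

*Part (i).* By (ii) we may assume \(c\ge c_p/(p+1)\). Then \(c_p\) and \(\nu\) are finite, and \((p+1)c\ge2\). Choose \(0<\gamma<1/(2r+1)\), then \(\theta_0<1/2\) with \(G<2\), and then \(c'\) with \(\max(c,G)<c'<c_p\). By (2.1) and Lemma B.1(a), there are \(k_0,L,\sigma_0\) such that every interval on which \(\sigma\ge\sigma_0\) has \((k_0,c'(k_0-p),L)\)-spikes. For small \(a\), all hypotheses of Lemma B.2 hold.

Take disjoint intervals \(V_1,V_2,\dots\) on which \(\sigma\ge\sigma_0\). For each \(j\), choose \(n_j>n_{j-1}\) so large that the conclusion of Lemma B.2 on \(V_j\) has probability at least \(1-1/j\), and that the corresponding function \(m_j=\varphi_{n_j}\) has \(C^r\) norm at most \(2^{-j}\). Then \(m=\sum m_j\) belongs to \(C^r[0,1]\) and equals \(m_j\) on \(V_j\). This proves (2.2).

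*Part (iii).* Here \(c_p=2\). If \(c<2/(p+1)\), use (B.6) with the spikes of Lemma B.1(b), taking \((p+1)c<\beta<2\). Then \(\sum|g_n(X_i)|\le L\log n\) with \(L\) arbitrarily small. So (2.2) holds for every \(a\) and every \(m\).

Otherwise, at stage \(j\) take \(a=j\), \(\theta_0=1/2\), \(0<\gamma<1/(2j+1)\) and \(c'\in(\max(c,G),2)\). Take \(L\) small enough for (B.2). Choose disjoint intervals \(V_j\) that approach a maximizer of \(\sigma\) so quickly that Lemma B.1(b) applies on \(V_j\) with \(\beta=c'\). Choose \(n_j\) as before, now requiring the \(C^j\) norm of \(m_j\) to be at most \(2^{-j}\). The sum is \(C^\infty\), and at sample size \(n_j\) the error exceeds \(j\) with probability at least \(1-1/j\). □

### B.4 Proof of Corollary 1

*Part (i).* Sufficiency follows from Theorem 1. If \(\lambda_n/n\) stays away from zero along a subsequence, take \(m(x)=x^p\). Comparison with \(s=0\) bounds \(k(\hat m)\) by a constant, with probability tending to one. Then \(\hat m\) is a polynomial on an interval of length bounded below, so it is inconsistent. By Theorem 2, only the case \(\lambda_n/\log n\to2\) along a subsequence remains.

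We hide a little extra noise in the curve. Let \(\varepsilon'=\varepsilon+b\xi\), where \(0<b\le1/2\) and \(\xi\) is an independent random sign. For this error law, \((2/5,\infty)\) is admissible, and
\[
F_{1/2}(u)=\cosh(bu),\qquad F_{1/4}(u)\le e^{-u^2/16}.
\]
Let \(B\) be the B spline from the proof of Proposition 2.1. By continuity, \(\Psi_\theta(B)>0\) for some \(\theta\in(1/4,1/2)\). Lemma B.1(a) thus gives \((p+1,c',L)\)-spikes with \(c'>2\), on intervals where \(\sigma\) is close enough to one.

The constant \(L\) can be taken independent of \(b\). Indeed, convexity gives
\[
z\ge-4\psi(1/4)\ge4\int(1-e^{-B^2/16}),
\]
and the integral in (B.1) is at most \(E(|\varepsilon'|e^{|\varepsilon'|})\le C\). Take \(\gamma=1/2\) and \(\theta_0=2/5\), so that \(G=5/4\). Lemma B.2 then applies to the errors \(\varepsilon'\), with \(a=1/(8L)\) for every \(b\).

Divide \(V\) into \(n^3\) equal parts and give them independent random signs. Let \(\xi_n\) be continuous, bounded by one and zero outside \(V\), and let it equal the sign of each part except on a fixed set of measure at most \(n^{-2}\). With probability tending to one, no design point falls in that set and no two share a part.

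On this event, the data in \(V\) generated by the curve \(\varphi_n+b\sigma\xi_n\) and errors \(\varepsilon\) have the same conditional law as those generated by \(\varphi_n\) and errors \(\varepsilon'\). By Fubini's theorem, the signs can be fixed so that, with probability tending to one, every fit has \(\sup_V|\hat m-\varphi_n|>a\), whatever the responses outside \(V\). Its distance from the true curve then exceeds \(a-b\).

Apply this with \(b_j\to0\) on disjoint intervals \(V_j\) approaching a maximizer of \(\sigma\), at sufficiently large sample sizes \(n_j\). The resulting curves are continuous, have disjoint supports and tend uniformly to zero. Their sum is continuous and satisfies (2.2) with \(a/2\).

*Part (ii).* We have \(\lambda_n\ge c\log n\) for large \(n\), with some \(c>2/(p+1)\). Step 1 in the proof of Proposition 3.3 used only \(c>2\nu^2/(p+1)\). With \(q=m\), it gives \(k=k(\hat m)\le K\).

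By (3.1) with \(s=m\), we have \(\lambda_nk\le\Gamma(\hat m-m)+1\). So (A.3) gives \(\|\hat m-m\|^2\le C\log n\). Proposition 3.1, with the pair \((1/2,\infty)\), now yields
\[
ck\le2k/(p+1)+4\eta+o(1).
\]
For small \(\eta\) this forces \(k=0\). □
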